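# Sharp normal approximation of the minimum exponential-polynomial divergence estimator for nondestructive one-shot devices with many inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondestructive one-shot devices can be inspected repeatedly, but the distribution theory of their robust estimators treats the inspection schedule as fixed. For the progressive stress model, Baghel and Mondal stated that the minimum exponential-polynomial divergence estimator (MEPDE) is asymptotically normal. This study replaces that limit by a finite-sample bound for arbitrary schedules. With $N$ devices and at most $J$ inspections per group, the error of the normal approximation over convex sets is at most $CJ^{\kappa}/\sqrt N$. Here $\kappa$ is an explicit function of the tuning parameters, positive outside the likelihood-type case $\gamma=0$, $\beta<1$, which is treated as well. Identifiability is proved from a simple design condition, the estimator is the global minimizer over the whole parameter space, and the covariance matrix is corrected for group sizes. The rate is attained. Moreover, there are designs with equally spaced inspections for which the normal approximation is valid if and only if $J^{2\kappa}=o(N)$. In contrast, a termination time shared by three groups gives the rate $N^{-1/2}$ for every schedule.

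**Keywords:** Nondestructive one-shot device; Progressive stress; Exponential-polynomial divergence; Berry–Esseen bound; Identifiability; Inspection schedule.

## 1. Introduction

A nondestructive one-shot device (NOSD) survives being tested, so a life test on such devices yields counts of failures between successive inspections. In a progressive stress accelerated life test (PSALT), the stress is raised continuously to bring these failures forward. The experimenter chooses how often to inspect, and with automated monitoring the number of inspections may be comparable to the number of devices.

Because maximum likelihood is sensitive to outlying counts, such data are often fitted by minimizing the density power divergence (DPD) of Basu et al. [2]. Singh et al. [3] combined it with the exponential divergence of Mukherjee et al. [4] to form the exponential-polynomial divergence (EPD). Baghel and Mondal [1] brought the EPD to NOSD data under PSALT. Their main theoretical statement, Result 2 of [1], is the asymptotic normality of the MEPDE. Its derivation takes consistency and nonsingularity for granted.

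Related limit theorems were given by Ghosh and Basu [5] for non-homogeneous observations, by Balakrishnan et al. [6] for step stress, and by Jaenada et al. [7] for cyclic stress. Martín [8] proved existence, consistency and normality of the minimum DPD estimator under Birch's conditions [9], and verified these conditions for an exponential step-stress model. The life-testing results keep the schedule fixed and give no rate. Berry–Esseen bounds for general M-estimators are due to Pfanzagl [10] and Shao and Zhang [11]. Their constants depend on lower bounds for the Hessian and for the covariance of the score.

Such lower bounds can fail when inspections are frequent. The EPD discounts cells of small probability. As the schedule is refined, the failure cells lose their weight while the survival cells keep theirs, so the criterion has two scales, as in the mixed-rates problems of Radchenko [12]. The survival cells alone may identify the parameter only at second order. This situation is known to produce errors of order $N^{-1/4}$; see Sargan [13], Rotnitzky et al. [14] and Dovonon and Hall [15].

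This study determines when the second-order effect takes over. We prove a Berry–Esseen bound that is uniform over inspection schedules, together with a matching lower bound. To our knowledge, it is the first distributional result for these estimators in which the number of inspections may grow. The probabilistic tool is an inequality from [11]. The main work is to control the nonlinear remainder while losing only the first power of the smallest eigenvalue of the Hessian.

Section 2 describes the model. Section 3 states the normal approximation and its sharpness. Section 4 draws a consequence for design, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Progressive stress model

We use the model of [1], which combines a Log-logistic baseline, an inverse power law and the ramp stress $\nu t$. Its survival function is

$$
S(\nu,t;\theta)=\Big[1+(a\nu^{b})^{\mu}t^{\mu(b+1)}\Big]^{-1/(b+1)},\qquad \theta=(a,b,\mu)\in\Theta=(0,\infty)^3 .
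$$

There are $N$ independent devices in $k\ge2$ groups. Group $i$ has $N_i$ devices, stress rate $\nu_i$ and inspection times $0=\tau_{i0}<\tau_{i1}<\dots<\tau_{iJ_i}=\tau_i$. Put $J=\max_iJ_i$ and $S_i(\theta)=S(\nu_i,\tau_i;\theta)$. The cell probabilities are

$$
p_{ij}(\theta)=S(\nu_i,\tau_{i,j-1};\theta)-S(\nu_i,\tau_{ij};\theta)\quad(j\le J_i),\qquad p_{i,J_i+1}(\theta)=S_i(\theta).
$$

The observed proportions are $q_{ij}$, the true parameter is $\theta_0=(a_0,b_0,\mu_0)$, and $p^0_{ij}=p_{ij}(\theta_0)$.

### 2.1. Assumptions

Fix a number $M>1$.

* **(A1)** The coordinates of $\theta_0$ and all $\nu_i,\tau_i$ lie in $[1/M,M]$. Also $|\nu_1-\nu_2|\ge1/M$ and $N_i\ge N/M$.
* **(A2)** Either some group has three inspection times in $[1/M,M]$ that are pairwise at least $1/M$ apart, or three groups whose stress rates are pairwise at least $1/M$ apart share an inspection time in $[1/M,M]$.

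Nothing is assumed about the number or spacing of the other inspections, and expected cell counts may be arbitrarily small. The simulation and the data example of [1] satisfy both assumptions for some $M$.

Throughout, $c$ and $C$ are positive constants that depend only on $M$ and the tuning parameters. The symbols $O(\cdot)$ and $\asymp$ refer to such constants.

## 3. Exponential-polynomial divergence

For $\alpha\in\mathbb R$, $\beta\in[0,1]$ and $\gamma\ge0$, let

$$
B(x)=\frac{\beta}{\alpha^2}(e^{\alpha x}-1-\alpha x)+\frac{1-\beta}{\gamma}(x^{\gamma+1}-x),
$$

interpreted as a limit when $\alpha=0$ or $\gamma=0$. Write

$$
w(x)=B''(x)=\beta e^{\alpha x}+(1-\beta)(1+\gamma)x^{\gamma-1},\qquad d(q,p)=B(q)-B(p)-(q-p)B'(p).
$$

The MEPDE $\hat\theta$ is any minimizer over $\Theta$ of $D_{EP}(\theta)=\sum_{i,j}d(q_{ij},p_{ij}(\theta))$. If no minimizer exists, $\hat\theta$ is regarded as belonging to no set. On $(0,1]$ we have $w(x)\asymp x^{\kappa-1}$, where

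$$
\kappa=\begin{cases}\gamma,&\beta=0,\\ \min(\gamma,1),&0<\beta<1,\\ 1,&\beta=1.\end{cases}
$$

With $\psi_{ij}=w(p_{ij})\nabla p_{ij}$ and $\bar\psi_i=\sum_jp_{ij}\psi_{ij}$, define

$$
\mathcal J(\theta)=\sum_{i,j}w(p_{ij})\nabla p_{ij}\nabla p_{ij}^T,\qquad
\mathcal K(\theta)=\sum_i\frac N{N_i}\sum_jp_{ij}(\psi_{ij}-\bar\psi_i)(\psi_{ij}-\bar\psi_i)^T .
$$

Without an argument, these matrices are evaluated at $\theta_0$. Put $V=\mathcal J^{-1}\mathcal K\mathcal J^{-1}$ and

$$
\Delta_N=\sup_{\mathcal A\subset\mathbb R^3\text{ convex}}\Big|P\big(\sqrt N(\hat\theta-\theta_0)\in\mathcal A\big)-Nor(0,V)(\mathcal A)\Big| .
$$

How well the weighted cells separate the parameters is measured by

$$
\rho=\inf_{\theta\ne\theta_0}\frac{\Lambda(\theta)^2}{\min(1,|\theta-\theta_0|^2)},\qquad
\Lambda(\theta)^2=\sum_{i,j}\Big\{p_{ij}(\theta)^{\frac{1+\kappa}2}-(p^0_{ij})^{\frac{1+\kappa}2}\Big\}^2 .
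$$

For a fixed design, $\rho>0$ is equivalent to Birch's conditions of full rank and strong identifiability.

**Result 1.** *Under (A1) and (A2), $\rho\ge cJ^{-\kappa}$.*

*Proof.* See Appendix B.1. ∎

**Result 2.** *Assume (A1) and $\rho>0$. Let $\eta=1/(\rho\sqrt N)$, and let $L=1$ if $\kappa>0$ and $L=\ln(eJ)$ if $\kappa=0$. Then $\mathcal J$ and $\mathcal K$ are nonsingular, and*

$$
\Delta_N\le C(\eta+L^2\eta^2).
$$

*The same bound holds for*

$$
\sup_{x\ge0}\Big|P\Big\{N(\hat\theta-\theta_0)^T\mathcal J(\hat\theta)\mathcal K(\hat\theta)^{-1}\mathcal J(\hat\theta)(\hat\theta-\theta_0)\le x\Big\}-P(\chi^2_3\le x)\Big| .
$$

*In particular, under (A1) and (A2), for every $N$ and every schedule,*

$$
\Delta_N\le \frac{CJ^{\kappa}}{\sqrt N}\quad(\kappa>0),\qquad\qquad
\Delta_N\le C\Big(\frac1{\sqrt N}+\frac{\ln^2(eJ)}N\Big)\quad(\kappa=0). \tag{1}
$$

*Proof.* See Appendix B.2. ∎

For a fixed schedule, (1) gives the normal limit asserted in [1] with rate $N^{-1/2}$, subject to one correction. The matrix $\mathcal J$ is the matrix $J_{EP}$ of [1], but $K_{EP}$ in [1] lacks the factors $N/N_i$. With equal groups, the covariance reported there is too small by the factor $k$.

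### 3.1. Property of sharpness

The factor $J^\kappa$ in (1) cannot be reduced, even for equally spaced inspections.

**Result 3.** *Let $\kappa>0$ and $\mu_0(b_0+1)>1$. There is a family of three-group designs, indexed by $h\in[0,h_0]$, with equal group sizes and $J\ge3$ inspections $\tau_{ij}=j\tau_i/J$. Its stress rates and termination times depend only on $\theta_0$ and $h$. It satisfies (A1) and (A2) with a single $M$, and has the following properties.*

*(a) For $h=0$ the matrix $V$ is bounded. Along any sequence $N\to\infty$, $J=J_N$,*

$$
\Delta_N\to0\iff \sqrt N(\hat\theta-\theta_0)=O_P(1)\iff J^{2\kappa}/N\to0 .
$$

*If $J^{2\kappa}/N$ stays away from zero, then with probability bounded away from zero no minimizer of $D_{EP}$ lies within distance $cN^{-1/4}$ of $\theta_0$.*

*(b) For all sufficiently large $N$ and $J$,*

$$
\sup_{0\le h\le h_0}\Delta_N\asymp\min\big(1,\,J^{\kappa}/\sqrt N\big).
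$$

*Proof.* See Appendix B.3. ∎

For the exponential divergence ($\beta=1$), about $\sqrt N$ inspections can therefore destroy $\sqrt N$-consistency. This happens in a correctly specified model which is identifiable and has nonsingular Fisher information.

## 4. Consequence for design

The failure in Result 3 can be ruled out in advance, without knowing $\theta_0$.

**Result 4.** *Assume (A1) and $\kappa>0$. Suppose that three groups whose stress rates are pairwise at least $1/M$ apart have the same termination time. Then $\Delta_N\le C/\sqrt N$ for every schedule. Moreover,*

$$
|V-\mathcal J_S^{-1}\mathcal K_S\mathcal J_S^{-1}|\le C\max_{i,\ j\le J_i}(p^0_{ij})^{\kappa/2},
$$

*where, at $\theta_0$,*

$$
\mathcal J_S=\sum_iw(S_i)\nabla S_i\nabla S_i^T,\qquad
\mathcal K_S=\sum_i\frac N{N_i}S_i(1-S_i)w(S_i)^2\nabla S_i\nabla S_i^T .
$$

*Proof.* See Appendix B.4. ∎

The second statement shows a cost of frequent inspection. For $k=3$, the matrix $\mathcal J_S^{-1}\mathcal K_S\mathcal J_S^{-1}$ is the asymptotic covariance of maximum likelihood when each device is inspected once, at termination. Under a very fine schedule, the MEPDE thus gains nothing to first order from the intermediate inspections.

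## 5. Conclusion

The asymptotic normality of the MEPDE has been strengthened to a finite-sample statement that covers arbitrary schedules and Wald confidence regions. For $\kappa>0$, the worst-case error has exact order $\min(1,J^\kappa/\sqrt N)$. Particular designs can do better, as Result 4 shows. The results concern a correctly specified model and fixed tuning parameters, and the constants are not numerically explicit. Data-driven tuning and contaminated data are not covered.

## Appendix A. Description of the auxiliary bounds

A sum without indices runs over all cells. Let $\mathbb B$ be the closed ball of radius $r_0=1/(2M)$ about $\theta_0$. Subscripts such as $p_x$ and $p_{xy}$ denote directional derivatives at $\theta_0$.

Put $\phi=b+1$ and $g_\phi(H)=\ln(e^{\phi H}-1)$, and let a dot denote $\partial/\partial\phi$ at fixed $H$. With $A=\mu\ln a$, $x=\ln(\nu t)$ and $y=\ln\nu$, the cumulative hazard $H=-\ln S$ satisfies

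$$
g_\phi(H)=A+\mu(\phi x-y). \tag{2}
$$

The triple $(A,\mu,\phi)$ is a smooth coordinate system on $\Theta$.

**Lemma 1.** *(i) Let $(\nu_l,t_l)$, $l=1,2,3$, be distinct points with a common $\nu$ or a common $t$. Then $\theta\mapsto(S(\nu_l,t_l;\theta))_{l\le3}$ is injective on $\Theta$ and has a nonsingular Jacobian everywhere.*

*(ii) If $\nu_1\neq\nu_2$, then $\nabla S_1$ and $\nabla S_2$ are linearly independent.*

*Proof.* (i) We have $g_\phi'(H)=\phi/(1-e^{-\phi H})$, so

$$
\partial_\phi\ln g'_\phi(H)=\frac1\phi-\frac{H}{e^{\phi H}-1}.
$$

The right side is strictly increasing in $H$. Hence $\dot g_\phi$ is a strictly convex function of $g_\phi$. Integrating in $\phi$ shows that the same holds for $g_{\phi'}$ when $\phi'>\phi$.

At the three points, (2) reads $g_\phi(H_l)=A_1+A_2s_l$. Either $s_l=\ln t_l$ and $A_2=\mu\phi$, or $s_l=\ln\nu_l$ and $A_2=\mu b$. In both cases $A_2>0$, the $H_l$ are distinct, and $(A_1,A_2,\phi)$ is a smooth coordinate system on $\Theta$.

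If two parameters with $\phi'>\phi$ gave the same $H_l$, then $g_{\phi'}$ would be affine in $g_\phi$ at three points. This contradicts strict convexity. So $\phi$ is determined by the $H_l$, and then so are $A_1$ and $A_2$.

A tangent vector with all $dH_l=0$ satisfies $\dot g_\phi(H_l)\,d\phi=dA_1+s_l\,dA_2$. Strict convexity forces $d\phi=0$, and then $dA_1=dA_2=0$.

(ii) By (2), $dS_i$ is a nonzero multiple of

$$
dA+(\phi x_i-y_i)\,d\mu+\{\mu x_i-\dot g_\phi(H_i)\}\,d\phi .
$$

If these two forms are proportional, they are equal. The coefficient of $d\mu$ and (2) then give $H_1=H_2$. The coefficient of $d\phi$ gives $x_1=x_2$, and hence $y_1=y_2$, a contradiction. ∎

Let $e_{ij}=1+|\ln\tau_{ij}|$ for $j\le J_i$, and let $e_{i,J_i+1}=1$.

**Lemma 2.** *Under (A1), for $\theta\in\mathbb B$ and $m\ge1$,*

$$
|\nabla^mp_{ij}|\le C_m\,p_{ij}e_{ij}^m,\qquad \sum p_{ij}e_{ij}^m\le C_m,\qquad p_{ij}\le C\tau_{ij}^{\,c}\quad(j\le J_i).
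$$

*Proof.* If $z$ denotes the right side of (2), the lifetime density is $f(t)=\mu t^{-1}e^z(1+e^z)^{-1-1/\phi}$. On $(0,M]$ it satisfies

$$
f(t)\asymp t^{\mu\phi-1},\qquad |\nabla^mf(t)|\le C_mf(t)(1+|\ln t|)^m .
$$

Under the density proportional to $t^{\mu\phi-1}$ on the $j$th interval, $\ln(\tau_{ij}/t)$ is an exponential variable of rate $\mu\phi$ truncated from above. Its $m$th moment is at most $m!/(\mu\phi)^m$. Integrating over the interval gives the first bound.

The second bound follows because $e_{ij}\le C(1+|\ln t|)$ on that interval. The third follows by integrating $f$ over $(0,\tau_{ij}]$. The survival probabilities are bounded away from zero and have bounded derivatives. ∎

Let $G(p)=pB'(p)-B(p)$, so that $G'(p)=pw(p)$ and $d(q,p)=B(q)+G(p)-qB'(p)$. Since $|p^{m+1}w^{(m)}(p)|\le C_mp^\kappa$ for $m\geq0$, the chain rule and Lemma 2 give, on $\mathbb B$ and for $m\geq1$,

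$$
|\nabla^mB'(p_{ij})|\le C_mp_{ij}^\kappa e_{ij}^m,\qquad |\nabla^mG(p_{ij})|\le C_mp_{ij}^{1+\kappa}e_{ij}^m . \tag{3}
$$

Restricting the integral in $d(q,p)=(q-p)^2\int_0^1(1-s)w(p+s(q-p))\,ds$ to $[1/4,1/2]$ gives

$$
d(q,p)\ge c(q-p)^2(p+q)^{\kappa-1}\asymp\big(q^{\frac{1+\kappa}2}-p^{\frac{1+\kappa}2}\big)^2 . \tag{4}
$$

Two known results will be used.

**(F1)** (Shao and Zhang [11, Corollary 2.2].) Let $W=\sum_lW_l\in\mathbb R^m$, where $W_l$ is a centred function of the $l$th of $N$ independent observations and $\operatorname{Cov}W=I$. Let $T$ be a statistic with $|T-W|\le Q$ on an event $\mathcal O$, where $Q\ge0$. Let $Q_l$ be independent of the $l$th observation. Then the distance over convex sets between the law of $T$ and $Nor(0,I)$ is at most

$$
259\sqrt m\sum_lE|W_l|^3+2E(|W|Q)+2\sum_lE\big(|W_l||Q-Q_l|\big)+P(\mathcal O^c).
$$

**(F2)** A family of sets definable in $(\mathbb R,+,\cdot,\exp)$ is a Vapnik–Chervonenkis (VC) class (Wilkie [16], Laskowski [17]). The use of this fact for unbounded parameter sets appears in Onshuus and Quiroz [18]. For a pointwise measurable VC-subgraph class with envelope $F$, the empirical measure $P_n$ of $n$ independent draws from $P$ satisfies

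$$
E\sup_f|P_nf-Pf|^2\le C\,PF^2/n,
$$

where $C$ depends only on the VC index [19, Theorems 2.6.7 and 2.14.1].

## Appendix B. Proof of Results

### B.1. Proof of Result 1

Put $m(\theta)=\min(1,|\theta-\theta_0|)$. Let $\Sigma(\theta)$ be the vector of survival probabilities at the three points provided by (A2). By Lemma 1(i) and compactness, the Jacobian of $\Sigma$ at $\theta_0$ has a uniformly bounded inverse. The second derivatives of $\Sigma$ are bounded on $\mathbb B$.

The inverse function theorem therefore gives radii $r_1,r_2$, depending only on $M$, with two properties. First, $|\Sigma(\theta)-\Sigma(\theta_0)|\ge c|\theta-\theta_0|$ when $|\theta-\theta_0|\le r_1$. Second, the image of this ball contains the ball of radius $r_2$ about $\Sigma(\theta_0)$. As $\Sigma$ is injective, every other $\theta$ is mapped outside the latter ball. Thus

$$
|\Sigma(\theta)-\Sigma(\theta_0)|\ge c\,m(\theta)\qquad(\theta\in\Theta). \tag{5}
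$$

Each coordinate of $\Sigma$ is a sum of cell probabilities, so $\sum|p-p^0|\ge c\,m(\theta)$. On the other hand,

$$
\sum\frac{(p-p^0)^2}{p+p^0}\le2\sum(\sqrt p-\sqrt{p^0})^2\le C\,m(\theta)^2 .
$$

The last inequality follows from Lemma 2 on $\mathbb B$, and from the bound $4k$ outside $\mathbb B$.

There are at most $2kJ$ cells. By the Cauchy–Schwarz inequality, the cells with $p+p^0<c_1/J$ contribute at most $C\sqrt{c_1}\,m(\theta)$ to $\sum|p-p^0|$. For small $c_1$, the remaining cells therefore contribute at least $c\,m(\theta)$. Writing $\sum'$ for the sum over these cells, the equivalence in (4) gives

$$
\Lambda(\theta)^2\ge cJ^{-\kappa}\sum{}'\frac{(p-p^0)^2}{p+p^0}\ge\frac{cJ^{-\kappa}}{2k}\Big(\sum{}'|p-p^0|\Big)^2\ge cJ^{-\kappa}m(\theta)^2 .\qquad∎
$$

### B.2. Proof of Result 2

Define

$$
D(\theta)=\sum d(p^0,p(\theta)),\qquad Z(\theta)=\sum(q-p^0)B'(p(\theta)),\qquad \xi=\nabla Z(\theta_0).
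$$

Then

$$
D_{EP}(\theta)-D_{EP}(\theta_0)=D(\theta)-Z(\theta)+Z(\theta_0).
$$

Also $\nabla D(\theta_0)=0$, $\nabla^2D(\theta_0)=\mathcal J$ and $\operatorname{Cov}\xi=\mathcal K/N$. By (3), the derivatives of $D$ of any fixed order are bounded on $\mathbb B$. Write $\|x\|_{\mathcal J}^2=x^T\mathcal Jx$.

**Step 1: the two matrices.** Let $\lambda$ be the smallest eigenvalue of $\mathcal J$, with unit eigenvector $v$. Letting $\theta\to\theta_0$ in the definition of $\rho$ gives $\lambda\ge c\rho$. By Lemma 2, Lemma 1(ii) and compactness, all eigenvalues are at most $C$ and the other two are at least $c$.

Since $pw(p)\le C$, we have $\mathcal K\le C\mathcal J$. The score $\nabla\ln p_{ij}$ is centred in each group, so

$$
x^T\mathcal Jy=\sum p_{ij}\,\{x\cdot(\psi_{ij}-\bar\psi_i)\}\,(y\cdot\nabla\ln p_{ij}). \tag{6}
$$

The Cauchy–Schwarz inequality and Lemma 2 bound the right side by $C(x^T\mathcal Kx)^{1/2}|y|$. Therefore

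$$
c\mathcal J^2\le\mathcal K\le C\mathcal J . \tag{7}
$$

Put $\varsigma^2=v^T\mathcal Kv$, so that $c\lambda\le\varsigma\le C\sqrt\lambda$. Write $x=x_\perp+sv$ with $x_\perp\perp v$. By (7), $|x_\perp|\le C(x^T\mathcal Kx)^{1/2}$. The triangle inequality then gives

$$
|s|\varsigma\le(x^T\mathcal Kx)^{1/2}+C|x_\perp|\le C(x^T\mathcal Kx)^{1/2}.
$$

Thus $\mathcal K\ge c(I-vv^T+\varsigma^2vv^T)$. Also $\operatorname{tr}V\le\varsigma^2/\lambda^2+C\le C\varsigma^2/\lambda^2$. Consequently,

$$
|\mathcal K^{-1/2}x|\le C\Big(|x|+\frac{|v\cdot x|}\varsigma\Big)\le\frac{C|x|}\varsigma,\qquad |\mathcal J^{-1}\mathcal K^{1/2}|\le\frac{C\varsigma}\lambda . \tag{8}
$$

**Step 2: moments.** We may assume $\eta\le1$. Let $W=\sqrt N\mathcal K^{-1/2}\xi=\sum_lW_l$, where $W_l$ is the centred contribution of device $l$. Then $\sum_lE|W_l|^2=3$. We claim that

$$
\sum_lE|W_l|^4\le C\eta^2. \tag{9}
$$

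If $\kappa>0$, then $|\psi_{ij}|\le C$ by (3) and the last bound of Lemma 2. So $|W_l|\le C\eta$ by (7), which gives (9).

If $\kappa=0$, then $\sum p(x\cdot\nabla\ln p)^2\asymp\|x\|^2_{\mathcal J}$, and (6) with $y=x$ gives $\mathcal K\ge c\mathcal J$. Since $\sum p|\psi|^4\le C$, we obtain $E|W_l|^4\le C/(\lambda N)^2$, which again gives (9).

It follows that $\sum_lE|W_l|^3\le C\eta$ and $E|W|^4\le C$. Now set

$$
U=\sqrt N\sup_{\mathbb B}|\nabla^2Z|,\qquad Y=1+|W|+U .
$$

By (3) and Lemma 2, $E|\sqrt N\nabla^mZ(\theta)|^4\le C_m$ on $\mathbb B$. The Sobolev embedding $W^{2,2}(\mathbb B)\subset C(\mathbb B)$, valid in dimension three, yields $EU^4\le C$. Hence $EY^4\le C$.

Let $Y_l$ be $Y$ computed with the centred contribution of device $l$ deleted from $Z$. Let $e_l$ be the value of $e_{ij}$ on that device's cell. Then

$$
|Y-Y_l|\le\zeta_l:=|W_l|+Ce_l^2/\sqrt N,\qquad \sum_lE(\zeta_l^2+\zeta_l^3)\le C .
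$$

We have $E(|W|Y^2)\le C$. Since $Y_l$ and $\zeta_l$ are independent,

$$
\sum_lE\big(|W_l||Y^2-Y_l^2|\big)\le\sum_lE\{\zeta_l^2(2Y_l+\zeta_l)\}\le C .
$$

So (F1), with $Q=sY^2$ and $Q_l=sY_l^2$, shows that a statistic lying within $sY^2$ of $W$ on an event $\mathcal O$ is at distance at most

$$
C\Big(\sum_lE|W_l|^3+s\Big)+P(\mathcal O^c) \tag{10}
$$

from the standard normal law. The same holds with $x\cdot W$ and $x\cdot W_l$ in place of $W$ and $W_l$, for any unit vector $x$.

**Step 3: global localization.** Let $m_0=1+\sup_{(0,1]}G'$ and

$$
f_{ij}(\theta)=\max\{B'(p_{ij}(\theta))-B'(p^0_{ij}),\,-m_0\}.
$$

Then

$$
D_{EP}(\theta)-D_{EP}(\theta_0)\ge\sum\{G(p)-G(p^0)-p^0f\}-\sum(q-p^0)f .
$$

In a cell without truncation, the term in braces is $d(p^0,p)$. In a truncated cell we have $p<p^0$, and the term is at least $p^0\ge(p^0)^{1+\kappa}$. By (4), the first sum is therefore at least $c\Lambda(\theta)^2$. This is at least $c\rho$ when $|\theta-\theta_0|\ge r_0$.

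Regard $f$ as a function of the stress rate and the two endpoints of the cell. It is built from algebraic operations, $\exp$, $\ln$ and finitely many case distinctions, and it is continuous in $\theta$. So (F2) applies, with a VC index that does not depend on the schedule.

The envelope $m_0+B'(1)-B'(p^0)$ is bounded if $\kappa>0$, and is at most $C\{1+\ln(1/p^0)\}$ if $\kappa=0$. Separating the cells with $p^0<(J+1)^{-2}$ gives $\sum p^0\ln^2(1/p^0)\le C\ln^2(eJ)$. Hence

$$
E\sup_{\theta\in\Theta}\Big|\sum(q-p^0)f(\theta)\Big|^2\le CL^2/N .
$$

For a small constant $c_0$, let $\mathcal O$ be the event that $\eta Y\le c_0$ and that $D_{EP}(\theta)>D_{EP}(\theta_0)$ whenever $|\theta-\theta_0|\ge r_0$. Markov's inequality gives

$$
P(\mathcal O^c)\le Cc_0^{-2}L^2\eta^2 . \tag{11}
$$

On $\mathcal O$ a minimizer exists, and every minimizer is interior to $\mathbb B$. From now on we work on $\mathcal O$ and put $\delta=\hat\theta-\theta_0$.

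**Step 4: size of the error.** By Lemma 2, the vector $(p_{ij}^{(1+\kappa)/2})_{i,j}$ has second derivatives of bounded Euclidean norm on $\mathbb B$. Taylor's formula gives $\|\delta\|_{\mathcal J}\le C(\Lambda+|\delta|^2)$, where $\Lambda=\Lambda(\hat\theta)$. By (7), $|\xi\cdot\delta|\le C|W|\,\|\delta\|_{\mathcal J}/\sqrt N$.

Using $D_{EP}(\hat\theta)\le D_{EP}(\theta_0)$ and $|\delta|^2\le\Lambda^2/\rho$, we get

$$
c\Lambda^2\le D(\hat\theta)\le\xi\cdot\delta+\frac{U|\delta|^2}{2\sqrt N}\le\frac{CY\Lambda}{\sqrt N}+C\eta Y\Lambda^2 .
$$

For small $c_0$ the last term is absorbed, so $\Lambda\le CY/\sqrt N$. Therefore

$$
|\delta|^2\le\frac{CY^2}{\rho N}=\frac{C\eta Y^2}{\sqrt N},\qquad \|\delta\|_{\mathcal J}\le\frac{CY}{\sqrt N}. \tag{12}
$$

**Step 5: the remainder.** The equation $\nabla D_{EP}(\hat\theta)=0$ reads $\mathcal J\delta=\xi+r$, where

$$
x\cdot r=x\cdot\{\nabla Z(\hat\theta)-\nabla Z(\theta_0)\}-\tfrac12D_{\delta\delta x}+O(|x||\delta|^3), \tag{13}
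$$

$$
D_{\delta\delta x}=\sum\big\{2w'p_\delta^2p_x+2w\,p_{\delta x}p_\delta+w\,p_{\delta\delta}p_x\big\}. \tag{14}
$$

Here $w$ and $w'$ are evaluated at $p^0$, and $|w'|\le Cw/p^0$. By Lemma 2 and the Cauchy–Schwarz inequality, the first two sums in (14) are $O(|x||\delta|\,\|\delta\|_{\mathcal J})$. The third is $O(\|x\|_{\mathcal J}|\delta|^2)$. In view of (12), we can write $r=r'+r''$ with

$$
|r'|\le\frac{CY|\delta|}{\sqrt N},\qquad |r''|\le C|\delta|^2,\qquad |v\cdot r''|\le C\sqrt\lambda\,|\delta|^2 . \tag{15}
$$

Let $T=\sqrt N\mathcal K^{-1/2}\mathcal J\delta$, so that $T-W=\sqrt N\mathcal K^{-1/2}r$. By (8), $|\delta|/\varsigma\le C|T|/(\lambda\sqrt N)$. By (12), $|\delta|/\sqrt\lambda\le C\eta Y$. Combining these with (8) and (15),

$$
|T-W|\le C\Big(\frac{Y|\delta|}\varsigma+\sqrt N|\delta|^2+\frac{\sqrt{N\lambda}\,|\delta|^2}\varsigma\Big)\le C\eta Y(Y+|T|). \tag{16}
$$

For small $c_0$ this forces $|T|\le3Y$, and so $|T-W|\le C\eta Y^2$.

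The class of convex sets is invariant under linear bijections. Thus (10) and (11) prove the bound on $\Delta_N$. Result 1 and $\Delta_N\le1$ then give (1).

**Step 6: estimated matrices.** Taylor's formula gives

$$
x^T\{\mathcal J(\hat\theta)-\mathcal J\}\delta=\sum\big\{w'p_\delta^2p_x+w\,p_{\delta x}p_\delta+w\,p_{\delta\delta}p_x\big\}+O(|x||\delta|^3).
$$

These are the terms already estimated in Step 5. Hence $\sqrt N\mathcal K^{-1/2}\mathcal J(\hat\theta)\delta=W+O(\eta Y^2)$.

Next, $\{x^T\mathcal K(\theta)x\}^{1/2}$ is the Euclidean norm of the vector with entries $\sqrt{Np_{ij}/N_i}\;x\cdot(\psi_{ij}-\bar\psi_i)$. By Lemma 2 and (3), this vector is $C|x|$-Lipschitz in $\theta\in\mathbb B$. By (8),

$$
\big|\{x^T\mathcal K(\hat\theta)x\}^{1/2}-(x^T\mathcal Kx)^{1/2}\big|\le\frac{C|\delta|}{\varsigma}(x^T\mathcal Kx)^{1/2}\le C\eta Y(x^T\mathcal Kx)^{1/2}.
$$

So $\mathcal K(\hat\theta)$ is nonsingular, and the square root of the Wald statistic equals $|W|+O(\eta Y^2)$. Apply (10) to the vector of that length pointing in the direction of $W$ (in any direction if $W=0$), and take the convex set to be a centred ball. ∎

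### B.3. Proof of Result 3

**Construction of the designs.** Fix $0<H_1<H_2<H_3$. Let $z,\dot g,\ddot g\in\mathbb R^3$ have coordinates $g_{\phi_0}(H_i)$, $\dot g_{\phi_0}(H_i)$ and $\ddot g_{\phi_0}(H_i)$. By the strict convexity in Lemma 1, $\dot g\notin\operatorname{span}(\mathbf 1,z)$. For a constant $\vartheta$, define $x_i=\ln(\nu_i\tau_i)$ and $y_i=\ln\nu_i$ by

$$
\mu_0x_i=\dot g_i+\vartheta z_i+h\,1_{\{i=3\}},\qquad y_i=\phi_0x_i-(z_i-A_0)/\mu_0 .
$$

Choose $\vartheta$ so that the $y_i$ are distinct at $h=0$ and

$$
2\vartheta\dot g+\ddot g\notin\operatorname{span}(\mathbf 1,z). \tag{17}
$$

Only finitely many values of $\vartheta$ are excluded. For small $h_0$, assumptions (A1) and (A2) hold with one $M$.

Write $S=(S_1,S_2,S_3)$. By (2), $S_i(\theta_0)=e^{-H_i}$ for every $h$. Moreover, $S_i(\theta)-S_i(\theta_0)$ is a smooth nonvanishing multiple of

$$
R_i(\theta)=A+\mu(\phi x_i-y_i)-g_\phi(H_i).
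$$

In the coordinates $(A,\mu,\phi)$, the Jacobian of $R$ at $\theta_0$ has columns

$$
\mathbf 1,\qquad (z-A_0\mathbf 1)/\mu_0,\qquad \vartheta z+h(0,0,1)^T .
$$

Its determinant is a nonzero constant times $h$. By Lemma 1(ii), the smallest singular value of the Jacobian $S'$ of $S$ at $\theta_0$ is therefore $\asymp h$, and the other two are $\asymp1$.

At $h=0$, the Jacobian of $R$ has range $\operatorname{span}(\mathbf 1,z)$, and its kernel is spanned by $(-\vartheta A_0,-\vartheta\mu_0,1)$. The second derivative of $R$ in this direction is

$$
-2\vartheta\mu_0x-\ddot g=-2\vartheta\dot g-2\vartheta^2z-\ddot g .
$$

By (17), it lies outside the range. This property is unaffected by changing coordinates or by multiplying the $R_i$ by nonvanishing factors.

Equip the space of values of $S$ with the inner product $\langle s,s'\rangle=\sum_iw(e^{-H_i})s_is_i'$ and its norm $\|\cdot\|$. At $h=0$, let $v_*$ be a unit vector in the kernel of $S'$, and let $n_*$ be a unit normal to the range of $S'$. We have shown that, for a suitable sign of $n_*$,

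$$
\chi_*:=\langle S_{v_*v_*},n_*\rangle>0 . \tag{18}
$$

**The failure cells.** Put $\varepsilon=J^{-\kappa}$. Enlarge $M$ so that $\mu\phi\ge1+c$ on $\mathbb B$. Then $p_{ij}\le CJ^{-1}\tau_{ij}^c$ for $j\le J$, and hence $p_{ij}^\kappa e_{ij}^m\le C_m\varepsilon$.

Let $D_I$ and $Z_I$ be the parts of $D$ and $Z$ that come from the failure cells. By (3), the derivatives of $D_I$ are $O(\varepsilon)$, and $|\psi_{ij}|\le C\varepsilon$ for $j\le J$. Put $X=(q_{i,J+1}-S_i(\theta_0))_{i\le3}$ and

$$
U'=\sqrt N\Big(|X|+\varepsilon^{-1}|\nabla Z_I(\theta_0)|+\varepsilon^{-1}\sup_{\mathbb B}|\nabla^2Z_I|\Big).
$$

As in Step 2, $EU'^4\le C$, and deleting one device changes $U'$ by $O(N^{-1/2})$. We may therefore add $U'$ to $Y$ without affecting Steps 2–5. We have

$$
x^T\mathcal Jy=\langle S_x,S_y\rangle+O(\varepsilon|x||y|),\qquad x\cdot\xi=\langle X,S_x\rangle+O\big(\varepsilon Y|x|/\sqrt N\big). \tag{19}
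$$

If $h\le\sqrt\varepsilon$, then (19) and Result 1 give $\lambda\asymp\rho\asymp\varepsilon$. In that case $N^{-1/2}\asymp\varepsilon\eta$ and $\eta\asymp J^\kappa/\sqrt N$.

**Proof of (a).** Let $h=0$, and let $\mathcal J_S$ be the fixed positive semidefinite matrix of the form $\|S_x\|^2$. Then

$$
x^T\mathcal Kx\le C(x^T\mathcal J_Sx+\varepsilon^2|x|^2)\le C(|\mathcal J_Sx|^2+\varepsilon^2|x|^2)\le C|\mathcal Jx|^2 .
$$

The last step uses $|\mathcal J-\mathcal J_S|\le C\varepsilon$ and $\lambda\ge c\varepsilon$. So $V$ is bounded. By (1), $J^{2\kappa}/N\to0$ implies $\Delta_N\to0$, which in turn implies $\sqrt N(\hat\theta-\theta_0)=O_P(1)$.

Now suppose that $\varepsilon\sqrt N\le\Gamma_0$ for a constant $\Gamma_0$. For a large constant $\Gamma$, consider the event

$$
\mathcal E=\{\|\sqrt NX-\Gamma n_*\|\le1\}.
$$

Since $X$ consists of three independent centred binomial proportions, $P(\mathcal E)$ has a positive limit. On $\mathcal E$, for large $N$ and $\theta\in\mathbb B$, the survival-cell part of $D_{EP}$ satisfies

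$$
\mathcal T(\theta):=\sum_id(q_{i,J+1},S_i(\theta))\asymp\|X-S(\theta)+S(\theta_0)\|^2 .
$$

Up to a term free of $\theta$, we have $D_{EP}=\mathcal T+D_I-Z_I$, where $0\le D_I(\theta)\le C\varepsilon|\theta-\theta_0|^2$. On any ball of radius $O(N^{-1/4})$ about $\theta_0$, the function $Z_I$ varies by $O_P(\varepsilon N^{-3/4})=o_P(1/N)$.

Choose $y$ with $S_y+\frac12S_{v_*v_*}=\frac12\chi_*n_*$. Put $\theta_1=\theta_0+uv_*+u^2y$, where $\frac12\chi_*u^2=\Gamma/\sqrt N$. Then

$$
S(\theta_1)-S(\theta_0)=\Gamma n_*/\sqrt N+o(N^{-1/2}).
$$

Hence, on $\mathcal E$ and for large $N$,

$$
\mathcal T(\theta_1)+D_I(\theta_1)\le C(1+\Gamma\Gamma_0)/N .
$$

On the other hand, let $|\theta-\theta_0|\le c_1N^{-1/4}$ with $c_1$ small. Then

$$
\langle S(\theta)-S(\theta_0),n_*\rangle\le C|\theta-\theta_0|^2\le N^{-1/2},
$$

so $\mathcal T(\theta)+D_I(\theta)\ge c(\Gamma-2)^2/N$ on $\mathcal E$.

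Fix $\Gamma$ with $c(\Gamma-2)^2>C(1+\Gamma\Gamma_0)+1$. With probability at least $P(\mathcal E)-o(1)$, the point $\theta_1$ has a smaller value of $D_{EP}$ than every point of the small ball. This holds uniformly over all $J$ with $\varepsilon\sqrt N\le\Gamma_0$. Passing to subsequences completes the proof of (a).

**Proof of (b).** The upper bound is (1).

For any fixed $\eta_0>0$, the preceding argument with $h=0$ and the boundedness of $V$ give $\Delta_N\ge c(\eta_0)>0$ whenever $J^\kappa/\sqrt N\ge\eta_0$ and $N$ is large. It remains to find $h$ with $\Delta_N\ge c\eta$ when $\varepsilon$ and $\eta$ are small.

Take $h=h_1\sqrt\varepsilon$, where $h_1$ is a small constant. Put

$$
\sigma=\|S_v\|,\qquad n=S_v/\sigma,\qquad \chi=\langle S_{vv},n\rangle .
$$

By (19) and the spectral gap, $v$ is within $O(\varepsilon)$ of a unit vector minimizing $\|S_x\|$. So $\sigma\asymp h$ for small $\varepsilon$. Since $\lambda\ge c\varepsilon$ with $c$ independent of $h_1$, we can fix $h_1$ so that $\sigma^2\le\lambda/3$. Then

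$$
\sigma\asymp\sqrt\varepsilon,\qquad \lambda/\sigma-3\sigma/2\asymp\sqrt\varepsilon . \tag{20}
$$

For unit $x\perp v$, (19) gives $\|S_x\|\ge c$ and $\langle S_x,n\rangle=O(\sqrt\varepsilon)$. As $\varepsilon\to0$, we therefore have $v\to v_*$ and $n\to n_*$ up to sign. By (18), $|\chi|\asymp1$.

The variable $v\cdot\psi_{ij}$ equals $w(S_i)(S_v)_i$ on the survival cell and is $O(\varepsilon)$ on the other cells. Hence $\varsigma\asymp\sqrt\varepsilon$. The statistic $t_0=\sqrt N\,v\cdot\xi/\varsigma$ is a unit linear functional of $W$, and its summands are $O(N^{-1/2})$.

Write $\delta=uv+\delta_\perp$ with $\delta_\perp\perp v$, and put $\Omega=\sqrt\varepsilon+\eta Y$. On $\mathcal O$, (12) and (15) give

$$
|X|+|\delta_\perp|+\|S_\delta\|\le C\varepsilon\eta Y,\qquad |\delta|\le C\sqrt\varepsilon\,\eta Y,
$$

$$
|r|\le C\varepsilon\eta^2Y^2,\qquad |v\cdot r|\le C\varepsilon^{3/2}\eta^2Y^2 .
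$$

We expand the two terms in (13) with $x=v$. First,

$$
v\cdot\{\nabla Z(\hat\theta)-\nabla Z(\theta_0)\}=u\langle X,S_{vv}\rangle+O(\varepsilon^{3/2}\eta^2Y^2\Omega).
$$

The omitted terms have orders $|X||\delta_\perp|$, $|X|\sigma|\delta|$, $|X||\delta|^2$ and $\varepsilon Y|\delta|/\sqrt N$. Second, by (14),

$$
D_{\delta\delta v}=3\chi\sigma u^2+2u\langle S_{\delta_\perp},S_{vv}\rangle+O(\varepsilon^2\eta^2Y^2).
$$

The omitted terms have orders $\sigma\|S_\delta\|^2$, $|\delta_\perp|\|S_\delta\|$, $\sigma|\delta||\delta_\perp|$ and $\varepsilon|\delta|^2$. With $E_0=X-S_{\delta_\perp}$, we obtain

$$
v\cdot r=u\langle E_0,S_{vv}\rangle-\tfrac32\chi\sigma u^2+O(\varepsilon^{3/2}\eta^2Y^2\Omega). \tag{21}
$$

To evaluate $E_0$, take inner products of $\mathcal J\delta=\xi+r$ with unit vectors $x\perp v$ and with $v$. By (19),

$$
\langle E_0,S_x\rangle=-x\cdot r+O(\varepsilon^2\eta Y),\qquad
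\langle E_0,S_v\rangle=\lambda u-v\cdot r+O(\varepsilon^2\eta Y).
$$

The images under $S'$ of an orthonormal basis of $v^\perp$, together with $n$, form a basis with bounded condition number. Using also $\langle S_x,n\rangle=O(\sqrt\varepsilon)$, we find

$$
E_0=(\lambda u/\sigma)\,n+O(\varepsilon\eta Y\Omega).
$$

Substituting this into (21) gives

$$
\lambda u=v\cdot\xi+\chi\Big(\frac\lambda\sigma-\frac{3\sigma}2\Big)u^2+O(\varepsilon^{3/2}\eta^2Y^2\Omega).
$$

Let $t=\sqrt N\lambda u/\varsigma$. This linear functional of $\sqrt N\delta$ is standard normal under $Nor(0,V)$, and $|t|\le|T|\le3Y$ on $\mathcal O$. Multiplying the last display by $\sqrt N/\varsigma$, we get on $\mathcal O$

$$
|t-\omega t^2-t_0|\le C(\sqrt\varepsilon+c_0)\eta Y^2,\qquad
\omega=\frac{\chi(\lambda/\sigma-3\sigma/2)\,\varsigma}{\lambda^2\sqrt N}.
$$

By (20), $|\omega|\asymp\eta$. None of these constants depends on $c_0$.

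For small $c_0$ and $\eta$, we have $|\omega|\le1/4$, and $|\omega t|\le1/4$ on $\mathcal O$. The map $s\mapsto s-\omega s^2$ is strictly increasing where $|\omega s|\le1/4$. So the events $\{t\le1\}$ and $\{t-\omega t^2\le1-\omega\}$ coincide on $\mathcal O$.

Let $\Phi$ be the standard normal distribution function. By (10), (11) and $N^{-1/2}\le C\varepsilon\eta$,

$$
|P(t\le1)-\Phi(1-\omega)|\le C(\sqrt\varepsilon+c_0)\eta+Cc_0^{-2}\eta^2 .
$$

However, $|\Phi(1-\omega)-\Phi(1)|\ge c\eta$. Choose $c_0$ small first, and then take $\varepsilon$ and $\eta$ small. The half-space $\{t\le1\}$ then shows that $\Delta_N\ge c\eta/2$. ∎

### B.4. Proof of Result 4

Apply (5) to the three terminal survival probabilities. Each of them is a single cell, and its true value is bounded away from zero. Keeping only these cells in $\Lambda$ gives $\rho\ge c$, so Result 2 yields $\Delta_N\le C/\sqrt N$.

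Lemma 1(i) and compactness give $\mathcal J_S\ge cI$. On the failure cells, (3) and Lemma 2 give

$$
|\psi_{ij}|\le C(p^0_{ij})^\kappa e_{ij}\le C(p^0_{ij})^{\kappa/2}.
$$

Setting $\psi_{ij}=0$ on these cells turns $\mathcal J=\sum\psi_{ij}\nabla p_{ij}^T$ into $\mathcal J_S$, and turns $\mathcal K$ into $\mathcal K_S$. Each matrix changes by at most $C\max_{i,\,j\le J_i}(p^0_{ij})^{\kappa/2}$. Since $\mathcal J\ge\mathcal J_S\ge cI$, the bound on $V$ follows. ∎
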